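\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{observation}[theorem]{Observation}
\newcommand{\ALG}{\textsc{ALG}}
\newcommand{\OPT}{\textsc{OPT}}
\newcommand{\DET}{\textsc{DET}}
\newcommand{\RAND}{\textsc{RAND}}
\newcommand{\MRF}{\textsc{MRF}}
\newcommand{\COIN}{\textsc{COIN}}
\newcommand{\CNT}{\textsc{COUNTER}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}

\title{Tight Bounds for Graph-Blind Move-Recursively-Forward\\ in List Access with Precedence Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In online list access with precedence constraints and paid exchanges, the procedure Move-Recursively-Forward of Pacut et al.\ takes the place of Move-To-Front. We study the randomized algorithms that either run this procedure once or do nothing after each access, and that make this choice without inspecting the constraints or the current list. The best competitive ratio in this class is exactly $3$, whereas $\sqrt7$ is attainable without constraints. With insertions and deletions under transitive constraints, it is exactly $2+\sqrt2$. Independent coin flips attain both bounds. The BIT-based algorithm of Pacut et al., stated to be $3$-competitive and $4$-competitive in these two settings, is neither: its exact ratios are $7/2$ and $9/2$.
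\end{abstract}

\section{Introduction}

List access asks how to keep a linked list in good order while requests arrive one at a time~\cite{ST85}. Pacut, Vanerio, Addanki, Pourdamghani, R\'etv\'ari and Schmid~\cite{PVA21} added precedence constraints to this problem, so that a requested node may be unable to reach the front. They introduced the procedure Move-Recursively-Forward (\MRF) and proved that the algorithm \DET, which runs it after every access, is $4$-competitive.

Without constraints, randomized algorithms improve on the ratio $4$ by moving a node on only some of its requests, as directed by a random bit or counter~\cite{RWS94}. The algorithm \RAND{} of~\cite{PVA21} applies this idea to \MRF. It is stated there to be $3$-competitive, and several other classic rules are reported to give $3$ as well.

This paper determines how far such rules can go. No rule that ignores the constraints beats $3$, however much memory it uses. Moreover, the classic counters do not even reach $3$. An oblivious adversary cannot read the counters, but it can make the algorithm sort the nodes by counter value, and dependencies then let it exploit that order.

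\subsection{Preliminaries and Competitive Ratio}

A randomized algorithm \ALG{} is \emph{$\alpha$-competitive} if for every dependency graph and initial list there is a constant $\beta$ such that
\[
\E[\ALG(\sigma)]\le\alpha\cdot\OPT(\sigma)+\beta
\]
for every request sequence $\sigma$. Here \OPT{} is the offline optimum, and $\sigma$ is fixed before any random choice is made (the adversary is oblivious~\cite{BE98}). The infimum of such $\alpha$ is the \emph{competitive ratio}. Our upper bounds are \emph{strict}, meaning that $\beta=0$. Our lower bounds allow any $\beta$.

\subsection{Model}

We use the model of~\cite{PVA21}.

\paragraph{The list and the constraints.}
A finite directed acyclic graph $G$ specifies the \emph{dependencies} of each node, and these must always be ahead of it in the list. An access to position $i$ costs $i$. After a request, neighboring nodes may be swapped at cost $1$ per swap, subject to $G$. Until Section~\ref{sec:updates}, all requests are accesses.

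\paragraph{The procedure.}
If $v$ has no dependencies, $\MRF(v)$ moves $v$ to the front. Otherwise, let $u$ be the dependency of $v$ furthest from the front. The procedure moves $v$ to the position directly behind $u$ and then runs $\MRF(u)$.

\paragraph{Blind algorithms.}
Consider an algorithm that, after each access to a node $v$, either runs $\MRF(v)$ once or does nothing, and that makes no other swaps. In the first case we say that it makes a \emph{call} at $v$. The sequence of these decisions is its \emph{schedule}. The algorithm is \emph{blind} if the distribution of the schedule is determined by the initial list and the request sequence.

Thus the decisions may use the whole history and arbitrarily correlated randomness. In our lower bounds they may even use future requests. They may not use $G$, nor the current list, which carries information about $G$.

\paragraph{Renewal algorithms.}
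Let $\Gamma$ be a positive integer random variable with finite mean $\mu$, and put
\[
f_j=\Pr[\Gamma=j],\qquad \pi_j=\Pr[\Gamma>j]/\mu\quad(j\ge0).
\]
In the \emph{renewal algorithm} with gap $\Gamma$, the number of requests to a node from one call at it to the next is an independent copy of $\Gamma$, and different nodes are independent. The \emph{age} of a node is the number of requests to it since the last call at it. Each node starts in the stationary state, so at any fixed time the ages are independent with distribution $\pi$.

Renewal algorithms are blind. They include the \MRF{} versions of RANDOM RESET~\cite{RWS94} and Markov-Move-To-Front~\cite{Gar97}, as well as the following two families.
\begin{itemize}
\item $\COIN_p$ makes each call independently with probability $p\in(0,1]$, so $\Gamma$ is geometric.
\item $\CNT_L$ has $\Gamma=L$. The counter of $v$ is $w(v)=L-1-\mathrm{age}(v)$, and a request to $v$ causes a call exactly when $w(v)=0$.
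\end{itemize}
In particular, \DET{} is $\CNT_1$, and \RAND{} is $\CNT_2$ with bit $w(v)$.

\subsection{Our Contributions}

We obtain the following exact ratios. The last column uses the two assumptions of~\cite{PVA21}: dependencies are transitive, and an insertion costs the length of the list.

\begin{center}
\begin{tabular}{lcc}
\toprule
 & accesses only & with insertions and deletions\\
\midrule
\RAND, bound stated in~\cite{PVA21} & $3$ & $4$\\
\RAND, exact ratio & $7/2$ (Corollary~\ref{cor:counter}) & $9/2$ (Theorem~\ref{thm:rand-updates})\\
best blind algorithm, exact ratio & $3$ (Theorem~\ref{thm:blind}) & $2+\sqrt2$ (Theorem~\ref{thm:blind-updates})\\
\bottomrule
\end{tabular}
\end{center}

The second row refutes Theorem~3.3 of~\cite{PVA21} and the part of its Theorem~4.3 that concerns \RAND. The results on \DET{} are unaffected. The last row is attained by $\COIN_{1/2}$ and $\COIN_{1/\sqrt2}$, respectively.

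For accesses only, we also show that $\CNT_L$ has ratio exactly $(3L+1)/2$ for every $L\ge2$, and that the fair coin is the \emph{only} $3$-competitive renewal algorithm (Corollary~\ref{cor:unique}). All our lower bounds concern blind algorithms. We make no such claim for arbitrary online algorithms.

\subsection{Novelty and Related Work}

When $G$ has no edges, \MRF{} is Move-To-Front. Reingold, Westbrook and Sleator~\cite{RWS94} showed that BIT is then $2.75$-competitive with paid exchanges, and that RANDOM RESET attains $\sqrt7<2.65$. Both are blind, so precedence constraints strictly raise the best ratio of this class. Albers and Janke~\cite{AJ20} give randomized upper and lower bounds for general swap costs. Basiak et al.~\cite{BBB25} give a deterministic $3.3904$-competitive algorithm, and lower bounds for deterministic algorithms that either move the requested node to the front or leave it in place. These works have no precedence constraints.

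With constraints, the deterministic algorithm is studied further in~\cite{PVA21b}. Addanki et al.~\cite{APP23} present a family of randomized algorithms with improved ratios. To our recollection, these attach a Markov chain to each node and are stated to reach about $2.64$. We have not re-examined that analysis, and note only that Theorem~\ref{thm:blind} excludes a ratio below $3$ for any algorithm of that form. We know of no earlier lower bound for randomized \MRF{} algorithms that makes use of the constraints.

Our upper bounds use known tools: the inversion count of~\cite{PVA21} and counter-dependent weights as in~\cite{RWS94}. Moving on a coin flip is also an old idea, both for lists~\cite{BE98,Gar97} and for page migration, where it gives ratio $3$~\cite{Wes94}. The new part is the lower-bound constructions.

\subsection{A Practical Motivation}

In the packet classifiers that motivate~\cite{PVA21}, nodes are rules, and a rule depends on the overlapping rules of higher priority. Blind algorithms are attractive there because deciding whether to reorganize requires no overlap test. The graphs on which counters fail in Section~\ref{sec:renewal} are ordinary in this application: they describe disjoint subnets, each with a default rule and exceptions for individual hosts.

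\section{Upper Bounds for Coins and Counters}\label{sec:upper}

In this section we bound the ratios of $\COIN_p$ and $\CNT_L$ with a potential function.

\paragraph{Inversions.}
The pair $(u,v)$ is an \emph{inversion} if \ALG{} has $u$ ahead of $v$ and \OPT{} has $v$ ahead of $u$. Consider a request to $v$. Of the nodes ahead of $v$ in \ALG's list, let $k$ be ahead of $v$ in \OPT's list and let $\ell$ be behind it. The access costs \ALG{} exactly $k+\ell+1$ and costs \OPT{} at least $k+1$.

\begin{lemma}[{\cite[Lemmas 2.3--2.5]{PVA21}}]\label{lem:call}
A call at $v$ makes at most $k+\ell$ swaps, destroys at least $\ell$ inversions, and creates at most $k$.
\end{lemma}
\begin{proof}
The nodes that move forward form a chain of dependencies ending at $v$. Every other node ahead of $v$ is passed by exactly one of them, and there are no further swaps. A node that \OPT{} keeps behind $v$ is behind the whole chain in \OPT's list, so passing it destroys an inversion. This accounts for $\ell$ swaps, and at most $k$ remain.
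\end{proof}

\begin{theorem}\label{thm:upper}
On access sequences, $\COIN_p$ is strictly $\max\{2+2p,\,1+1/p\}$-competitive, and $\CNT_L$ is strictly $\max\{3+1/L,\,(3L+1)/2\}$-competitive.
\end{theorem}
\begin{proof}
The potential is the total weight of the inversions. It is initially zero and never negative, so it suffices to bound amortized costs.

For $\COIN_p$, give each inversion weight $1+1/p$. A swap by \OPT{} raises the potential by at most this amount. By Lemma~\ref{lem:call}, a request has expected amortized cost at most
\[
(k+\ell+1)+p(k+\ell)+(1+p)(k-\ell)=(2+2p)k+1 .
\]

For $\CNT_L$, give the inversion $(u,v)$ weight $L+1+w(v)\in[L+1,2L]$. A swap by \OPT{} can create only one inversion, on an ordered pair fixed in advance. Its expected weight is $(3L+1)/2$.

A request to $v$ without a call lowers the weights of $\ell$ inversions by one, so its amortized cost is $k+1$. For a request with a call, we first apply Lemma~\ref{lem:call} and then reset $w(v)$ to $L-1$. The reset affects at most $\ell$ inversions, since no node has passed $v$. The amortized cost is at most
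\[
(k+\ell+1)+(k+\ell)+2Lk-(L+1)\ell+(L-1)\ell=(2L+2)k+1 .
\]
In both cases we bound $k+1$ by the access cost of \OPT, which is not random. A call has probability $1/L$, which gives the factor $\bigl((L-1)+(2L+2)\bigr)/L=3+1/L$.
\end{proof}

\section{Lower Bound for Renewal Algorithms}\label{sec:renewal}

Fix a renewal algorithm and an integer $a\ge0$. In this section we show that its ratio is at least $1+\mu+g_a$, where
\[
g_a=\sum_{j=0}^{a-1}(j+1)(\pi_j-f_{j+1}).
\]

\subsection{Analysis overview}

A \emph{star} consists of $m$ \emph{leaves}, which have no dependencies, and a \emph{hub} that depends on all of them. A call at the hub moves the last leaf to the front. A \emph{round} requests each leaf once.

Consider \RAND{} on a star at the end of a list of length $n\gg m$, and suppose that the leaves with bit $0$ are behind those with bit $1$. We request the hub $m$ times, which brings roughly the leaves with bit $0$ to the front. We then issue a round. About $m/2$ leaves with bit $1$ are accessed at the end of the list and stay there. Another $m$ requests to the hub bring them forward.

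In total, \RAND{} pays about $\frac52mn$ for accesses and $mn$ for swaps. Moving the star at once costs about $mn$. One more round, now cheap, sorts the leaves by bit for the next time.

The example also locates the gap in~\cite[Lemma 3.2]{PVA21}. That proof treats the bit of a dependency moved by \MRF{} as uniform. The bit of any fixed node is uniform, but the list determines which dependency moves, and the list depends on the bits. Above, almost every leaf that the hub brings forward has bit $0$.

\paragraph{Visits.}
A star is \emph{sorted} if $\min\{\mathrm{age},a\}$ is nondecreasing along its leaves from front to back. Put $r_0=\sum_{j\ge a}\pi_j$ and $r_1=\dots=r_a=\pi_a$. A \emph{visit} to a star is the following fixed sequence.
\begin{enumerate}
\item For $t=0,\dots,a$, \emph{stage} $t$ consists of $\lceil\mu r_tm\rceil$ requests to the hub, followed by a round if $t<a$.
\item The visit ends with $\lceil2\mu(m+1)\rceil$ requests to the hub and then $a$ rounds.
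\end{enumerate}
In this section $m\to\infty$, and $o(m)$ denotes a quantity that, divided by $m$, tends to zero in probability. We apply the law of large numbers to the independent leaves and to the calls at the hub, which occur at rate $1/\mu$. By stationarity, these estimates are uniform over all visits.

\subsection{Bounding the Cost of a Visit}

\begin{lemma}\label{lem:restore}
With probability $1-o(1)$, regardless of the earlier list, a visit ends with the star sorted and occupying the first $m+1$ positions.
\end{lemma}
\begin{proof}
With probability $1-o(1)$, the final hub requests contain at least $m+1$ calls. The first $m$ of them move distinct leaves to the front, and the next one brings up the hub. After the last $a$ rounds, a leaf of age $j<a$ was last moved to the front in the $(j+1)$-th round from the end. A leaf of age at least $a$ was not moved in these rounds. Hence the star is sorted.
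\end{proof}

\begin{lemma}\label{lem:visit}
Let $W$ be the set of nodes outside the star. Suppose that with probability $1-o(1)$ the star is sorted and behind all of $W$ when a visit begins. Then the visit has expected cost at least $(1+\mu+g_a-o(1))\,m|W|$.
\end{lemma}
\begin{proof}
Call a node \emph{late} while it is behind all of $W$. Late leaves have not been moved during the visit, so they keep their initial relative order. Let $\mathrm{age}_t$ be the age at the start of stage $t$, and define the sets of leaves
\[
A_t=\{x:t\le\mathrm{age}_t(x)<a\},\qquad A'_t=\{x:t\le\mathrm{age}_t(x)\le a\},
\]
except that $A'_0$ consists of all leaves. These sets have two properties.
\begin{itemize}
\item $A'_{t+1}$ is $A_t$ without the leaves at which a call occurs in the round of stage $t$.
\item $A'_t\setminus A_t$ has size $r_tm+o(m)$ and is a suffix of $A'_t$ in the initial order. For $t=0$ it consists of the leaves of age at least $a$. For $t\ge1$ it consists of the members of $A'_t$ of initial age $a-t$, which is the largest initial age possible in $A'_t$.
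\end{itemize}

We claim that, up to $o(m)$ leaves, the set of late leaves is $A'_t$ before the hub requests of stage $t$ and $A_t$ after them. This holds at the start. The hub requests contain $r_tm+o(m)$ calls, each of which removes the last late leaf if there is one. Removing suffixes of nearly equal size from nearly equal subsets of one ordered set leaves nearly equal subsets, so we arrive at $A_t$. The round then removes the leaves at which calls occur, and we arrive at $A'_{t+1}$. The number of stages is fixed, so the claim follows.

The hub is late whenever some leaf is. Stage $t$ starts with at least $r_tm-o(m)$ late leaves, so all but $o(m)$ of its hub requests find the hub late. Its round contains $m\sum_{t\le j<a}\pi_j+o(m)$ requests to late leaves. Up to $o(m)$, the number of requests to late nodes is therefore at least $m$ times
\[
\mu(r_0+a\pi_a)+\sum_{j<a}(j+1)\pi_j=\mu+g_a .
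\]
The equality uses $r_0+a\pi_a=1-\sum_{j<a}(j+1)(\pi_j-\pi_{j+1})$ and $\mu(\pi_j-\pi_{j+1})=f_{j+1}$.

Each of these requests costs at least $|W|$. By Lemma~\ref{lem:restore}, all leaves pass all of $W$ during the visit, which costs a further $m|W|$. These bounds hold with probability $1-o(1)$, and costs are nonnegative.
\end{proof}

\subsection{Bounding the Competitive Ratio}

\begin{theorem}\label{thm:renewal}
For every $a\ge0$, a renewal algorithm has ratio at least $1+\mu+g_a$, even on disjoint unions of stars.
\end{theorem}
\begin{proof}
Take $N$ stars and visit them cyclically. Consider any visit after the first cycle. For fixed $N$, the preceding $N$ visits all end as in Lemma~\ref{lem:restore} with probability $1-o(1)$. A visit changes neither the order nor the ages of the nodes outside its star. Thus Lemma~\ref{lem:visit} applies, with $|W|=(N-1)(m+1)$.

An offline algorithm moves each star to the front before its visit. It pays at most $(m+1)|W|+O(m^2)$ per visit, where the hidden constant does not depend on $N$. Repeating the cycle makes any additive constant negligible. Letting $m\to\infty$ and then $N\to\infty$ proves the bound.
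\end{proof}

\begin{corollary}\label{cor:counter}
For $L\ge2$, the ratio of $\CNT_L$ on access sequences is exactly $(3L+1)/2$. In particular, the ratio of \RAND{} is exactly $7/2$.
\end{corollary}
\begin{proof}
Here $\mu=L$ and $g_{L-1}=\sum_{j<L-1}(j+1)/L=(L-1)/2$. Theorem~\ref{thm:upper} gives the matching upper bound.
\end{proof}

Similarly, if $\Gamma\ge2$ always, then $a=1$ gives a ratio of at least $1+\mu+1/\mu\ge7/2$. The next lemma shows that the construction gains something against every gap distribution with memory.

\begin{lemma}\label{lem:geometric}
If $g_a\le0$ for all $a$, then $\Gamma$ is geometric.
\end{lemma}
\begin{proof}
The numbers $e_j=\pi_j-f_{j+1}$ are absolutely summable and sum to zero. Hence
\[
\sum_{a\ge1}\frac{g_a}{a(a+1)}=\sum_{j\ge0}(j+1)e_j\sum_{a>j}\frac1{a(a+1)}=\sum_{j\ge0}e_j=0 .
\]
So every $g_a$ is zero, and therefore every $e_j$ is zero. This says that $\Pr[\Gamma=j+1]=\Pr[\Gamma>j]/\mu$ for all $j$.
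\end{proof}

\section{Lower Bound for All Blind Algorithms}\label{sec:blind}

In this section we prove that no blind algorithm beats the fair coin. Throughout, we fix a blind $\alpha$-competitive algorithm with $\alpha\le4$.

\subsection{Analysis overview}

We run a single request sequence on many graphs. Suppose that a fraction $\lambda$ of the requests cause calls. On some graphs calls are urgently needed, and the ratio is at least about $1+1/\lambda$. On others they are useless, and it is about $2+2\lambda$. The difficulty is that calls may come in bursts. We first rule out long pauses. We then neutralize short bursts by hiding both when calls become necessary and how many are needed.

\paragraph{Parameters.}
Fix a small $\eps>0$. Choose integers $K\ge1/\eps$, $R\ge\eps^{-4}$ and $T\ge R/\eps$, and a multiple $B$ of $T$ with $B\ge T/\eps$. Let $N$ be a sufficiently large multiple of $4K(2B-1)$, and put
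\[
h=RB/T\le\eps B,\qquad n=NB,\qquad M=Nh\le\eps n .
\]

\paragraph{The request sequence.}
The initial list has $n$ leaves followed by $M$ hubs. The sequence consists of $\Lambda$ \emph{batches}, and batch $i$ makes $T$ requests to hub $i\bmod M$. In each graph, the leaves have no dependencies and are partitioned into \emph{groups}, and each hub depends on exactly the leaves of one group.

There are finitely many such graphs. We choose $\Lambda$ last, so large that their additive constants and the effects of the two ends of the sequence are absorbed in the error terms. All constants in $O(\cdot)$ are absolute.

\begin{observation}\label{obs:groups}
If the hubs of a group of size $b$ receive $c$ calls in a time interval, then $\min\{b,c\}$ distinct leaves of the group are moved in it. At its end, every leaf moved in the interval is ahead of every leaf not moved in it.
\end{observation}
Indeed, a call moves the last leaf of its group to the front and preserves the order of the other leaves.

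\paragraph{Slow and good batches.}
Let $c_i\le T$ be the number of calls in batch $i$, with $c_i=0$ for $i>\Lambda$. Put $\lambda=\sum_ic_i/(T\Lambda)$ and $\bar\lambda=\E\lambda$. By blindness, we may use the same random schedule on all graphs.

Batch $i$ is \emph{slow} if $c_i+\dots+c_{i+h-1}<2B$. It is \emph{good} if $M<i\le\Lambda-h$, it is not slow, and at most $\eps N$ of the batches $i-h,i-2h,\dots,i-(N-1)h$ are slow. Let $\varphi$ and $\gamma$ be the fractions of slow and good batches. Each slow batch occurs in fewer than $N$ of these lists, so
\begin{equation}\label{eq:good}
1-\gamma\le\varphi+\varphi/\eps+(M+h)/\Lambda .
\end{equation}

\paragraph{Cyclic graphs.}
A \emph{cyclic graph} is given by groups $X_0,\dots,X_{P-1}$, where $P$ divides $N$, and an \emph{offset} $s$. For an integer $q$, \emph{block} $q$ consists of the $h$ batches starting at $s+qh$, and so has $RB$ requests. The hubs requested in it depend on $X_{q\bmod P}$. This is consistent because the hubs repeat after $N$ blocks.

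Before each block, an offline algorithm can move its group and its hubs to the front. If the group has size $b$, the block then costs at most
\begin{equation}\label{eq:offline}
(b+h)(n+M)+RB(b+h)\le(1+2\eps)(b+\eps B)\,n .
\end{equation}

\subsection{Bounding the Rate of Calls}

\begin{lemma}\label{lem:slow}
We have $\E\varphi=O(\eps^2)$, and hence $\E\gamma\ge1-O(\eps)$.
\end{lemma}
\begin{proof}
Use the cyclic graphs with $P=N/4$ groups of size $4B$ and offsets $0,\dots,h-1$. Divide the sequence into \emph{cycles} of $P$ consecutive blocks.

Suppose that $j$ blocks of a cycle start with a slow batch. In each of their groups, the $2B$ foremost leaves are not moved during the cycle, so these $2Bj$ leaves keep their relative order. Order the $j$ groups by the last of their $2B$ foremost leaves. The hubs of the $p$-th group are then behind at least $2Bp$ leaves throughout. The cycle costs at least $RB\sum_{p\le j}2Bp\ge RB^2j^2$. By~\eqref{eq:offline}, its offline cost is at most $5BnP=20B^2P^2$.

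The average of $j$ over offsets and cycles is $\varphi P$, up to a term that vanishes as $\Lambda\to\infty$. By convexity, $\alpha\ge R(\E\varphi)^2/20-1$ for large $\Lambda$. Since $\alpha\le4$ and $R\ge\eps^{-4}$, the first claim follows. The second follows from~\eqref{eq:good}.
\end{proof}

Let $\tau(i,b)$ be the number of batches $j\in[i,\Lambda]$ with $c_i+\dots+c_j<b$. Starting from batch $i$, at least $T\tau(i,b)$ requests pass before $b$ calls have been made. For a single value of $b$, bursts can make this wait shorter on average than $b/\lambda$. They cannot do so once we also average over $b$.

\begin{lemma}\label{lem:wait}
For every schedule and every set $I$ of $\theta\Lambda$ batches,
\[
\sum_{i\in I}\sum_{b=1}^{2B-1}\bigl(b+T\tau(i,b)\bigr)\ \ge\ (1-O(\eps))\,B(2B-1)\Lambda\Bigl(\theta+\frac{\theta^2}{\lambda+\eps}\Bigr).
\]
\end{lemma}
\begin{proof}
The terms $b$ sum to $B(2B-1)\theta\Lambda$. For the other terms, put $F_i=c_1+\dots+c_i$ and $H=2B-1-T$. For $i\le j$ we have $c_i+\dots+c_j\le F_j-F_i+T$. Hence $j$ is counted in $\tau(i,b)$ for at least $(H-(F_j-F_i))^+$ values of $b$.

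For an integer $x$, let $\nu_x$ be the number of $i\in I$ with $x\le F_i<x+H$. Then $\sum_x\nu_x=H\theta\Lambda$, and at most $\lambda T\Lambda+H$ of the $\nu_x$ are nonzero. By the Cauchy--Schwarz inequality,
\[
\sum_{i\in I}\sum_b\tau(i,b)\ \ge\ \frac12\sum_{i,j\in I}\bigl(H-|F_i-F_j|\bigr)^+
=\frac12\sum_x\nu_x^2\ \ge\ \frac{(H\theta\Lambda)^2}{2(\lambda T\Lambda+H)} .
\]
It remains to use $H\le\eps T\Lambda$ and $H\ge2B(1-\eps)$.
\end{proof}

\begin{lemma}\label{lem:rare}
We have $\alpha\ge(1-O(\eps))\bigl(1+1/(\bar\lambda+\eps)\bigr)$.
\end{lemma}
\begin{proof}
Use the cyclic graphs with $P=N$, group sizes $|X_q|=1+(q\bmod(2B-1))$, and offsets $0,\dots,h(2B-1)-1$. The sizes sum to $n$. For every batch $i$ and every $b\in\{1,\dots,2B-1\}$, exactly one offset has a block that starts at $i$ and has a group of size $b$. By~\eqref{eq:offline}, the offline costs over all offsets sum to at most $(1+O(\eps))B(2B-1)n\Lambda$.

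Consider such a block with $i$ good. The preceding $N-1$ blocks belong to the other groups. All but at most $\eps N$ of them contain at least $2B$ calls and so move their whole group. By Observation~\ref{obs:groups}, the current group starts behind at least $n-2B(\eps N+1)\ge(1-3\eps)n$ leaves.

The block itself contains at least $2B$ calls, so all $b$ leaves of its group pass these leaves. Until the last one has done so, every request is to a hub behind them, and the block has at least $T\tau(i,b)$ such requests. Thus it costs at least $(1-3\eps)n\,(b+T\tau(i,b))$.

Sum over good $i$ and all $b$, apply Lemma~\ref{lem:wait}, and take expectations. This gives
\[
\alpha\ge(1-O(\eps))\,\E\Bigl[\gamma+\frac{\gamma^2}{\lambda+\eps}\Bigr]
\ge(1-O(\eps))\Bigl(\E\gamma+\frac{(\E\gamma)^2}{\bar\lambda+\eps}\Bigr),
\]
where the second step is Cauchy--Schwarz. Lemma~\ref{lem:slow} completes the proof.
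\end{proof}

\begin{lemma}\label{lem:frequent}
We have $\alpha\ge(1-O(\eps))(2+2\bar\lambda)$.
\end{lemma}
\begin{proof}
Take $K$ groups of size $n/K$. Assign each hub to a uniformly random group, independently of the other hubs and of the schedule. An offline algorithm rearranges the list once, placing the groups one after another with each followed by its hubs. Its expected cost per request is at most $(K+1)n/(2K)+M\le(1+3\eps)n/2$.

Fix the schedule and a good batch $i$. The preceding $(N-1)h$ batches have distinct hubs and contain at least $2B(N-1-\eps N)\ge n$ calls. Let $J$ be the shortest interval of batches that ends at $i-1$ and contains at least $(1-2\eps)n$ calls.

The number of calls that a given group receives in $J$ is a sum of independent variables. Its mean is at most $((1-2\eps)n+T)/K$, and its variance is at most $\sum_{j\in J}c_j^2/K\le Tn/K$. By Chebyshev's inequality, except with probability $TK^2/(\eps^2n)\le\eps$, no group exceeds its mean by $\eps n/K$. In that case, for large $n$, every group receives fewer than $n/K$ calls in $J$ and batch $i$ together.

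By Observation~\ref{obs:groups}, the calls in $J$ then move at least $(1-2\eps)n$ distinct leaves. Throughout batch $i$, the last leaf of the requested group is behind all of them. The batch therefore costs at least $(1-2\eps)n\,(T+c_i)$.

A batch that is not good has at most $T$ calls, so
\[
\sum_{i\text{ good}}(T+c_i)\ge T\Lambda\,(\lambda+2\gamma-1).
\]
By Lemma~\ref{lem:slow}, the expected online cost per request is at least $(1-O(\eps))(1+\bar\lambda)n$.
\end{proof}

\subsection{Bounding the Competitive Ratio}

\begin{theorem}\label{thm:blind}
On access sequences, every blind algorithm has ratio at least $3$, even on graphs in which every directed path has at most one edge. The algorithm $\COIN_{1/2}$ is strictly $3$-competitive on all graphs.
\end{theorem}
\begin{proof}
Put $x=\bar\lambda+\eps$. Lemmas~\ref{lem:rare} and~\ref{lem:frequent} give
\[
\alpha\ge(1-O(\eps))\max\{1+1/x,\ 2+2x\}\ge3-O(\eps),
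\]
and $\eps$ is arbitrary. The upper bound is Theorem~\ref{thm:upper}.
\end{proof}

\begin{corollary}\label{cor:unique}
On access sequences, every renewal algorithm other than $\COIN_{1/2}$ has ratio strictly greater than $3$.
\end{corollary}
\begin{proof}
Suppose that the ratio is at most $3$. A renewal algorithm has $\bar\lambda=1/\mu$, so Lemma~\ref{lem:frequent} with $\eps\to0$ gives $\mu\ge2$. Theorem~\ref{thm:renewal} gives $1+\mu+g_a\le3$ for all $a$. Since $g_0=0$, we get $\mu=2$ and $g_a\le0$ for all $a$. By Lemma~\ref{lem:geometric}, $\Gamma$ is geometric with mean $2$.
\end{proof}

\section{Handling Insertions and Deletions}\label{sec:updates}

\paragraph{Model.}
We adopt Assumptions 4.1 and 4.2 of~\cite{PVA21}. The graph $G$ is transitive and is defined on all nodes that can ever be present. An insertion costs the current length of the list, and the new node may be put in any feasible position at no extra cost. A deletion costs the position of the deleted node.

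The schedule of a blind algorithm may depend on the type and node name of every request, but not on the dependencies of inserted nodes. The positions of inserted nodes may be chosen by any rule, including one that inspects $G$. All bounds below hold for every such rule. The algorithm \RAND{} gives each inserted node a fresh uniform bit.

\begin{lemma}\label{lem:upper-updates}
In this model, $\COIN_p$ is strictly $\max\{2+2p,\,2+1/p\}$-competitive, and \RAND{} is strictly $9/2$-competitive.
\end{lemma}
\begin{proof}
Use the potentials of Theorem~\ref{thm:upper}. A deletion costs $k+\ell+1$ and removes at least $\ell$ inversions, so its amortized cost is at most $k+1$.

An insertion into a list of length $n$ costs both algorithms $n$ and adds $n$ pairs. For $\COIN_p$, each pair adds at most $1+1/p$ to the potential. For \RAND, it adds at most $3+w(v)$, where $v$ is the member of the pair that \OPT{} places first. This node is fixed in advance, so the expected increase is at most $7/2$ per pair.
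\end{proof}

Both lower bounds force new nodes toward the end of the list by making them depend on a node that is already there. For \RAND, we must also sort the new nodes by bit before they come forward. We arrange them in layers, so that the requests that sort one layer act as hub requests for the previous one.

\begin{theorem}\label{thm:rand-updates}
In this model, the ratio of \RAND{} is exactly $9/2$.
\end{theorem}
\begin{proof}
Start with $n$ permanent nodes without dependencies. For each permanent node $z$, the graph contains a separate \emph{tower}
\[
z,\ X_1,\ y_1,\ X_2,\ y_2,\ \dots,\ X_r,\ y_r .
\]
Each layer $X_i$ has $m$ mutually independent nodes, each $y_i$ is a single node, and every node depends on all earlier entries of its tower.

Let $z$ be the last permanent node in the list, and let $W$ be the set of the others. As before, a node is late while it is behind all of $W$. A \emph{phase} consists of the following requests.
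\begin{enumerate}
\item Insert the $r(m+1)$ other nodes of the tower of $z$, and request $z$ twice.
\item For $i=1,\dots,r-1$, perform \emph{step} $i$: a round on $X_{i+1}$, a round on $X_i$, and $2(m+1)$ requests to $y_i$.
\item Delete the inserted nodes.
\end{enumerate}
A phase moves $z$ to the front and preserves the order of $W$. Hence the choice of $z$ is known in advance for every phase, and the sequence is oblivious.

At the start of step $i$, the list has the form
\[
z,\ X_1,\ y_1,\ \dots,\ X_{i-1},\ y_{i-1},\ W,\ X_i,\ y_i,\ \dots,\ X_r,\ y_r .
\]
For $i=1$ this is forced by the constraints and the call at $z$. In step $i$, the first round has at most $m$ calls. Each puts the requested node first in $X_{i+1}$ and carries the last node of $X_i$ across $W$. In the second round, a call at a late node carries that node across $W$. Finally, the $m+1$ calls at $y_i$ carry across the rest of $X_i$, one node at a time, and then $y_i$. This proves the stated form for $i+1$. It also shows that, when step $i+1$ begins, the nodes of $X_{i+1}$ with bit $0$ are behind those with bit $1$.

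Now let $2\le i\le r-1$. Let $A$ and $Z$ be the numbers of nodes with bit $0$ in $X_{i+1}$ and $X_i$ when step $i$ begins. The first round has $m$ requests to late nodes, and the second has $m-A$. After them, $m-\max\{A,Z\}$ nodes of $X_i$ are still late, so at least twice as many requests find $y_i$ late. In addition, all $m$ nodes of $X_i$ cross $W$. The step thus costs at least $(5m-3\max\{A,Z\})|W|$. Both $A$ and $Z$ are binomial with parameters $m$ and $1/2$, so $\E\max\{A,Z\}\le m/2+\sqrt m$.

Including insertions, the expected cost of a phase is at least
\[
\Bigl(r(m+1)+(r-2)\bigl(\tfrac72m-3\sqrt m\bigr)\Bigr)(n-1).
\]
An offline algorithm moves $z$ to the front and inserts the tower directly behind it. It pays at most $(r(m+1)+1)\,n$ plus an amount independent of $n$. Repeat the phases, and let $n$, then $m$, then $r$ tend to infinity. The ratio tends to $9/2$, matching Lemma~\ref{lem:upper-updates}.
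\end{proof}

In this model \RAND{} is therefore strictly worse than \DET, which is $4$-competitive. A suitably biased coin is better than both.

\begin{theorem}\label{thm:blind-updates}
In this model, every blind algorithm has ratio at least $2+\sqrt2$, and $\COIN_{1/\sqrt2}$ is strictly $(2+\sqrt2)$-competitive.
\end{theorem}
\begin{proof}
The upper bound is Lemma~\ref{lem:upper-updates}. For the lower bound, fix a blind $\alpha$-competitive algorithm with $\alpha\le4$ and take the parameters of Section~\ref{sec:blind}. Before choosing $N$, fix a multiple $N_0\ge1/\eps$ of $2B-1$.

\emph{The sequence.} The initial list consists of $n$ permanent nodes without dependencies. Divide the batches into \emph{epochs} of $N_0h$ batches. Before each epoch, insert $N_0B$ \emph{temporary leaves} and one hub for each of its batches. Each batch requests its hub $T$ times. After the epoch, delete the inserted nodes. The same nodes are reused every $n$ epochs and no sooner. Thus there are finitely many nodes, any $M$ consecutive batches have distinct hubs, and the period of the hubs is a multiple of $M$. Define $c_i$, $\lambda$, $\varphi$ and $\tau$ as before.

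\emph{Lemmas~\ref{lem:slow} and~\ref{lem:frequent} still hold.} Let the permanent nodes play the role of the leaves in their graphs, and leave the temporary leaves unconstrained. The online bounds use only the order of the permanent nodes and the fact that a hub is behind its group. Insertions and deletions affect neither.

The offline algorithms insert the temporary leaves at the end. They insert hubs at the end in Lemma~\ref{lem:slow}, and directly behind their groups in Lemma~\ref{lem:frequent}. Updates cost them an extra $O(Bn)$ per $RB$ accesses. This changes only the constant $20$ in the first lemma, and is an $O(1/R)$ fraction of the cost in the second. Hence
\begin{equation}\label{eq:transfer}
\E\varphi=O(\eps^2)\qquad\text{and}\qquad\alpha\ge(1-O(\eps))(2+2\bar\lambda).
\end{equation}

\emph{Replacing Lemma~\ref{lem:rare}.} The \emph{anchor} of epoch $e$ is permanent node $e\bmod n$, and all nodes inserted for the epoch depend on it. Split the temporary leaves of each epoch into groups $X_0,\dots,X_{N_0-1}$ with $|X_q|=1+(q\bmod(2B-1))$. For each offset $s\in\{0,\dots,h(2B-1)-1\}$, define a graph by letting each hub of block $q$ also depend on the group $X_{q\bmod N_0}$ of its own epoch. These graphs are transitive.

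An offline algorithm moves the anchor to the front and inserts the new nodes directly behind it. Its accesses and deletions then cost an amount independent of $n$, so it pays at most $(1+O(\eps))N_0Bn$ per epoch. Over all offsets this sums to at most $(1+O(\eps))U$, where $U=B(2B-1)n\Lambda$. The online algorithm pays at least $U$ for insertions alone.

Let $I$ consist of the batches $i$ such that
\begin{itemize}
\item $i$ is not slow,
\item batches $i,\dots,i+h-1$ lie in one epoch $e>n$, and
\item at most $\eps n$ of the $n-1$ epochs before $e$ contain no call.
\end{itemize}
At least half the batches of an epoch without calls are slow. Counting as in~\eqref{eq:good}, the fraction of batches outside $I$ is at most $\varphi+1/N_0+2\varphi/\eps+\eps$ for large $\Lambda$. Its expectation is $O(\eps)$.

Consider a block that starts at $i\in I$ and has a group of size $b$. Every call moves the current anchor to the front and moves no other permanent node forward. So when the epoch begins, its anchor is behind a set $W$ of at least $(1-2\eps)n$ permanent nodes, and all new nodes must be inserted behind $W$. No other block of the epoch uses the same group, so the group is still behind $W$ when the block begins.

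Each call in the block carries at most one leaf of the group across $W$. It carries exactly one if any remains, unless it is the first call of the epoch. Since the block has at least $2B\ge b+1$ calls, it costs at least $|W|\,(b+T\tau(i,b))$.

Summing with Lemma~\ref{lem:wait} as in the proof of Lemma~\ref{lem:rare}, and adding the cost of insertions, we obtain
\[
\alpha\ge(1-O(\eps))\Bigl(2+\frac1{\bar\lambda+\eps}\Bigr).
\]
Together with~\eqref{eq:transfer} and $\max\{2+2x,\,2+1/x\}\ge2+\sqrt2$ for $x>0$, this proves the theorem.
\end{proof}

\section{Conclusions and Future Directions}

Among blind rules for calling Move-Recursively-Forward, independent coin flips are optimal, both for accesses alone and with transitive insertions and deletions. The counters that help on unconstrained lists are harmful here.

An algorithm with ratio below $3$, or below $2+\sqrt2$ with updates, must therefore consult the dependencies or the current list when deciding whether to call, or must rearrange the list by something other than one call at the requested node. Our arguments do not settle whether the first change alone suffices. They also leave open whether a deterministic rule for calling \MRF{} can beat $4$.

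\end{document}
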